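# A short proof of the limit theorems for the shorth in regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durot and Thiébot found the limit laws of the centre and half-length of the empirical shorth interval in regression, and stated that a kernel-smoothed bootstrap reproduces them. We derive both results from one short argument, in which the Hájek–Rényi inequality replaces strong approximation. We assume a positive $C^1$ regression function with a unique, interior and nondegenerate shorth, and i.i.d. errors with finite positive variance. For the bootstrap we assume a smooth compactly supported kernel, a bandwidth with $h_n\to0$ and $nh_n^3\to\infty$, and residuals with consistent variance that satisfy a Lindeberg condition. These assumptions are weaker than the original ones. The published bootstrap statement needs a correction: the smoothed cumulative function must be normalized to vanish at $0$. We prove that it is false otherwise.

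**Mathematics Subject Classification.** 62E20, 62G08, 62G09.

**Keywords and phrases.** Bootstrap, cube root asymptotics, Hájek–Rényi inequality, shorth.

## 1. Introduction

To locate the daily peak of an air pollutant, Durot and Thiébot [2] use the shortest period that carries a prescribed fraction of the day's total. Inference about this period rests on two limit theorems, one for the estimators and one for their bootstrap versions. Our purpose is to give a simpler proof of both.

For an i.i.d. sample, the corresponding object is the shorth, a shortest interval holding a given proportion of the data. Its length is asymptotically Gaussian at rate $n^{1/2}$ (Grübel [3]). Its centre converges at rate $n^{1/3}$ (Kim and Pollard [5]), and the limit is a multiple of
$$\tau=\operatorname*{argmax}_{t\in\mathbb R}\{W(t)-t^2\},$$
where $W$ is a standard two-sided Brownian motion. Radchenko [9, Section 6] derived the joint limit concisely, using empirical process bounds and a theorem on mixed rates. Smoothed bootstraps for other cube root estimators were studied by Léger and MacGibbon [6] and by Sen, Banerjee and Woodroofe [10].

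We work in the model of [2],
$$y_i=f(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad 1\le i\le n. \tag{1.1}$$
Given $\eta\in(0,1)$, the target is the shortest interval $[a,b]=[\mu_0-r_0,\mu_0+r_0]$ in $[0,1]$ such that
$$\int_a^b f\ \ge\ \eta\int_0^1 f. \tag{1.2}$$

The proof in [2] couples the partial sums with a Brownian motion by Sakhanenko's theorem, which is why it requires more than three moments. It establishes the two rates separately, identifies the limits, and then repeats these steps for the bootstrap. The last part also needs uniform consistency of a kernel estimate of $f'$.

Here a single consequence of the Hájek–Rényi inequality, namely (4.2) below, gives consistency, the localization of both estimators, and all the control needed on the noise in the kernel estimate. The limits then follow from the central limit theorem, Donsker's theorem and the argmax theorem. The argument is carried out once. It uses no coupling, entropy bound, peeling or exponential inequality, no preliminary rate for the length, and no uniformly consistent estimate of $f'$.

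Several ingredients are borrowed. The quadratic expansion of the criterion, and the comparison of two centres at the same random half-length, appear in [5], [2] and [9]. The bound (4.2) plays the part of [5, Lemma 4.1]. Obtaining the rate of an argmax from the Hájek–Rényi inequality is familiar in change-point estimation, see Bai [1]. Treating the bootstrap as a triangular array, with the data fixed along subsequences, is also standard, see [6, 7, 10]. Our contribution is to reduce both theorems, including the smoothing step, to (4.2), and to correct the bootstrap centring.

Section 2 states the two theorems, Section 3 explains the correction, and Section 4 contains the proofs.

## 2. Statement of the main results

### 2.1. The estimators

Let $H:[0,1]\to\mathbb R$ be continuous, or a right-continuous step function. On the triangle $T=\{(\mu,r):0\le r\le\mu\le1-r\}$ put
$$\Delta_H(\mu,r)=H(\mu+r)-H(\mu-r)-\eta H(1).$$
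This is linear in $H$. As in [2], define
$$r_H=\inf\{r:\max_\mu\Delta_H(\mu,r)\ge0\},\qquad \mu_H=\operatorname*{argmax}_\mu\Delta_H(\mu,r_H), \tag{2.1}$$
taking the smallest maximizer. Both exist if $\Delta_H\ge0$ somewhere on $T$, which is always the case when $H(0)=0$. Set
$$F(t)=\int_0^tf,\qquad F_n(t)=\frac1n\sum_{i\le nt}y_i .$$
The estimators are $\mu_n=\mu_{F_n}$ and $r_n=r_{F_n}$.

### 2.2. Asymptotic distributions

Let $N$ be a standard Gaussian variable, and write
$$C_\mu=\frac{2\sigma^{2/3}}{(f'(a)-f'(b))^{2/3}},\qquad C_r=\frac{\sigma\sqrt{\eta^2+2r_0(1-2\eta)}}{2f(b)}.$$

**Theorem 2.1.** *In model (1.1), let $f$ be positive and continuously differentiable on $[0,1]$, and let the errors be i.i.d. and centred, with variance $\sigma^2\in(0,\infty)$. Suppose that the shortest interval $[a,b]$ satisfying (1.2) is unique, that it lies in $(0,1)$, and that $f'(a)>f'(b)$. Then*
$$n^{1/3}(\mu_n-\mu_0)\xrightarrow{\mathcal D}C_\mu\tau\qquad\text{and}\qquad n^{1/2}(r_n-r_0)\xrightarrow{\mathcal D}C_rN .$$

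This contains [2, Theorem 2.1], where in addition $f'$ is Hölder continuous and $\mathbb E|\varepsilon_1|^p<\infty$ for some $p>3$.

### 2.3. Consistency of the bootstrap

A star on $\mathbb E$ or $\mathcal D$ indicates conditioning on the data. We impose the following conditions on the bootstrap residuals, the kernel and the bandwidth.

$\mathcal E$: Given the data, $\varepsilon_1^*,\dots,\varepsilon_n^*$ are i.i.d. and centred. In probability,
$$\mathbb E^*\varepsilon_1^{*2}\to\sigma^2\qquad\text{and}\qquad\mathbb E^*\big[\varepsilon_1^{*2}\min(1,n^{-1/3}|\varepsilon_1^*|)\big]\to0 .$$

$\mathcal K$: The kernel $K$ is an even probability density supported in $[-1,1]$, with a Lipschitz derivative on $\mathbb R$. The bandwidth satisfies $h_n\to0$ and $nh_n^3\to\infty$.

Both follow from the conditions of the same names in [2]. There $\mathbb E^*|\varepsilon_1^*|^p$ is bounded with probability tending to one for some $p>3$, and $x^2\min(1,n^{-1/3}|x|)\le n^{-1/3}(1+|x|^p)$. The kernel in [2] has a bounded second derivative on $(-1,1)$ and satisfies $\int xK'=-1$ and $\int K''=0$. By integration by parts and symmetry, these identities force $K$ and $K'$ to tend to $0$ at $\pm1$. Finally, [2] requires $n^{-\alpha}\ll h_n\ll n^{-1/6}/\log n$ for some $\alpha<1/3$.

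Extend $F_n$ by $0$ to the left of $0$ and by $F_n(1)$ to the right of $1$. For $t\in[0,1]$ let
$$G_n(t)=\int F_n(t-h_nx)K(x)\,dx,\qquad g_n=G_n',\qquad \bar G_n(t)=G_n(t)-G_n(0).$$
The bootstrap partial sum process is
$$G_n^*(t)=\frac1n\sum_{i\le nt}\big(g_n(t_i)+\varepsilon_i^*\big).$$

**Theorem 2.2.** *Suppose that the assumptions of Theorem 2.1 hold, together with $\mathcal E$ and $\mathcal K$. Then, in probability,*
$$n^{1/3}(\mu_{G_n^*}-\mu_{\bar G_n})\xrightarrow{\mathcal D^*}C_\mu\tau\qquad\text{and}\qquad n^{1/2}(r_{G_n^*}-r_{\bar G_n})\xrightarrow{\mathcal D^*}C_rN .$$

## 3. How to centre the bootstrap

The bootstrap sample has regression function $g_n$, whose cumulative function is $\bar G_n$. Theorem 2.2 of [2] is printed with $G_n$ in place of $\bar G_n$. The two statements coincide if $H(1)$ is read as $H(1)-H(0)$ in the definition of $\Delta_H$. With the printed definition they differ, because $G_n(0)$ is of order $h_n$. This term is missing from [2, (5.5)], and it cannot be neglected.

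**Proposition 3.1.** *Under the assumptions of Theorem 2.2, $\mu_{G_n}$ and $r_{G_n}$ exist with probability tending to one. With $d=\frac{\eta f(0)}{2f(b)}\int_0^1xK(x)\,dx>0$, we have in probability*
$$\frac{r_{G_n}-r_{\bar G_n}}{h_n}\to d,\qquad \frac{\mu_{G_n}-\mu_{\bar G_n}}{h_n}\to\frac{f'(a)+f'(b)}{f'(a)-f'(b)}\,d .$$

Since $n^{1/3}h_n\to\infty$, Theorem 2.2 and Proposition 3.1 show that $n^{1/2}(r_{G_n^*}-r_{G_n})\to-\infty$ in probability. Likewise $n^{1/3}|\mu_{G_n^*}-\mu_{G_n}|\to\infty$ whenever $f'(a)+f'(b)\ne0$. The resampling scheme of [2] is therefore valid, but its centring has to be changed.

## 4. Proofs

Throughout, $\delta=n^{-1/3}$, $\|\cdot\|$ is the supremum norm, and $C$ denotes a constant that may change from line to line.

Because $[a,b]$ is the unique shortest interval, $\Delta_F(\mu_0,r_0)=0$ and $\Delta_F<0$ at every other point of $T$ with $r\le r_0$. Hence $(\mu_F,r_F)=(\mu_0,r_0)$, and differentiation in $\mu$ gives $f(a)=f(b)$. We write
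$$\lambda=f(a)=f(b)>0,\qquad \gamma=\tfrac12\big(f'(a)-f'(b)\big)>0,\qquad\beta=f'(a)+f'(b).$$

### 4.1. Some preliminary results

Besides Lindeberg's central limit theorem, we use three classical results. In the first two, $S_k=\zeta_1+\dots+\zeta_k$ is a sum of centred i.i.d. variables.

- **Hájek–Rényi inequality** [4]. If $0<w_1\le w_2\le\cdots$ and $z>0$, then $\mathbb P(\max_k|S_k|/w_k\ge z)\le z^{-2}\,\mathbb E\zeta_1^2\sum_kw_k^{-2}$.
- **Donsker's theorem for arrays** [8]. Let the law of $\zeta_1$ depend on $n$, and let $m=m_n\to\infty$. Suppose that $\mathbb E\zeta_1^2\to\sigma^2$ and $\mathbb E[\zeta_1^2;|\zeta_1|>z\sqrt m]\to0$ for all $z>0$. Then $m^{-1/2}S_{\lfloor mt\rfloor}$, $t\geq 0$, converges in law to $\sigma W(t)$, for uniform convergence on compact sets.
- **Argmax theorem** [11, Theorem 3.2.2]. Suppose that processes on $\mathbb R$ converge in this sense to a continuous process with an almost surely unique maximizer. Then any tight sequence of their maximizers converges in law to that maximizer. Brownian motion with negative parabolic drift has such a maximizer [5, Lemmas 2.5 and 2.6].

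The first lemma is deterministic. Let $J(H)$ be the largest absolute jump of $H$, so that $J(H)=0$ for continuous $H$.

**Lemma 4.1.** *Let $H$ be as in Section 2.1. As $\|H-F\|\to0$, the pair $(\mu_H,r_H)$ eventually exists and tends to $(\mu_0,r_0)$. For $\|H-F\|$ small enough,*
$$|\Delta_H(\mu_H,r_H)|\le2J(H),$$
*and $H'(\mu_H-r_H)=H'(\mu_H+r_H)$ if $H$ is differentiable.*

*Proof.* For small $z>0$ we have $\Delta_F(\mu_0,r_0+z)>0$, while $\Delta_F$ has a negative maximum on $T\cap\{r\le r_0-z\}$. Since $\Delta_H\to\Delta_F$ uniformly, $r_H\to r_0$. Passing to the limit in $\Delta_H(\mu_H,r_H)\ge\Delta_H(\mu_0,r_H)$ shows that any limit point $\mu$ of $\mu_H$ has $\Delta_F(\mu,r_0)\ge0$, so $\mu=\mu_0$. In particular $\mu_H$ is eventually an interior maximizer, which gives the last assertion.

Letting $r\uparrow r_H$ in $\Delta_H(\mu_H,r)<0$ gives $\Delta_H(\mu_H,r_H)\le2J(H)$. By (2.1) and compactness, some $(\mu,r_H)\in T$ is a limit of points where $\Delta_H\ge0$. Thus $\Delta_H(\mu_H,r_H)\ge\Delta_H(\mu,r_H)\ge-2J(H)$. □

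To cover both theorems, we let the model depend on $n$. Let $\varphi_n\in C^1[0,1]$ be nonrandom, and let $\varepsilon_{n1},\dots,\varepsilon_{nn}$ be i.i.d. and centred, with
$$\|\varphi_n\|+\|\varphi_n'\|=o(n^{1/3}),\qquad\mathbb E\varepsilon_{n1}^2\to\sigma^2,\qquad\mathbb E\big[\varepsilon_{n1}^2\min(1,\delta|\varepsilon_{n1}|)\big]\to0. \tag{4.1}$$
The last condition gives $\mathbb E[\varepsilon_{n1}^2;|\varepsilon_{n1}|>zn^{1/3}]\to0$ for every $z>0$. So Lindeberg's condition holds for sums of $n^{2/3}$ or more terms. Put
$$\Phi_n(t)=\int_0^t\varphi_n,\qquad X_n(t)=\frac1n\sum_{i\le nt}\big(\varphi_n(t_i)+\varepsilon_{ni}\big),\qquad D_n=X_n-\Phi_n .$$

**Lemma 4.2.** *Assume (4.1), and let $a_n,b_n\in[0,1]$ be nonrandom. There are random variables $A_n=O_{\mathbb P}(1)$ such that*
$$|D_n(t)-D_n(c)|\le A_n\delta\,(\delta+|t-c|)\qquad\text{for all }t\in[0,1],\ c\in\{a_n,b_n\}. \tag{4.2}$$
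*In particular $\|D_n\|\le4A_n\delta$.*

*Proof.* The Riemann sum of $\varphi_n$ differs from $\Phi_n$ by at most $(\|\varphi_n\|+\|\varphi_n'\|)/n$. Hence, uniformly in $t$,
$$D_n(t)=\frac1n\sum_{i\le nt}\varepsilon_{ni}+o(\delta^2). \tag{4.3}$$
Let $S_k$ be the sum of the first $k$ errors met when moving away from $c$, either to the right ($t_i>c$) or to the left ($t_i\le c$). With $m=n\delta=\delta^{-2}$, the Hájek–Rényi inequality gives
$$\mathbb P\Big(\max_k\frac{|S_k|}{m+k}\ge z\delta\Big)\le\frac{\mathbb E\varepsilon_{n1}^2}{z^2\delta^2}\sum_{k\ge1}\frac1{(m+k)^2}\le\frac{\mathbb E\varepsilon_{n1}^2}{z^2}.$$
There are $k\le n|t-c|+1$ design points between $c$ and $t$, so $(m+k)/n\le2(\delta+|t-c|)$. This proves (4.2). The last claim follows because $D_n(0)=0$. □

### 4.2. Proof of Theorem 2.1

Suppose that $\|\Phi_n-F\|\to0$. Write $(\nu_n,\rho_n)=(\mu_{\Phi_n},r_{\Phi_n})$ and $[a_n,b_n]=[\nu_n-\rho_n,\nu_n+\rho_n]$. By Lemma 4.1, $a_n\to a$ and $b_n\to b$, and for large $n$
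$$\Delta_{\Phi_n}(\nu_n,\rho_n)=0,\qquad\varphi_n(a_n)=\varphi_n(b_n)=:\lambda_n. \tag{4.4}$$
From now on $(c_n,c)$ stands for either $(a_n,a)$ or $(b_n,b)$.

**Lemma 4.3.** *Assume (4.1), $\|\Phi_n-F\|\to0$ and $\lambda_n\to\lambda$. Assume also that, at both endpoints,*
$$\varphi_n(c_n+u)=\lambda_n+\big(f'(c)+o(1)\big)u\qquad\text{as }(n,u)\to(\infty,0). \tag{4.5}$$
*Then $n^{1/3}(\mu_{X_n}-\nu_n)\xrightarrow{\mathcal D}C_\mu\tau$ and $n^{1/2}(r_{X_n}-\rho_n)\xrightarrow{\mathcal D}C_rN$.*

Theorem 2.1 is the case $\varphi_n=f$, $\varepsilon_{ni}=\varepsilon_i$. There (4.1) holds by dominated convergence, and (4.5) is the differentiability of $f$ at $a$ and $b$.

*Proof.* By Lemmas 4.1 and 4.2, $x_n=\mu_{X_n}-\nu_n$ and $s_n=r_{X_n}-\rho_n$ tend to $0$ in probability. We split $\Delta_{X_n}=\Delta_{\Phi_n}+\Delta_{D_n}$. Integrating (4.5) and using (4.4) gives, as $(n,x,s)\to(\infty,0,0)$,
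$$\Delta_{\Phi_n}(\nu_n+x,\rho_n+s)=2\lambda_ns-\gamma(x^2+s^2)+\beta xs+o(x^2+s^2). \tag{4.6}$$
By (4.2),
$$|\Delta_{D_n}(\nu_n+x,\rho_n+s)-\Delta_{D_n}(\nu_n,\rho_n)|\le2A_n\delta(\delta+|x|+|s|). \tag{4.7}$$

With probability tending to one, the function
$$M_n(x)=\Delta_{X_n}(\nu_n+x,\rho_n+s_n)-\Delta_{X_n}(\nu_n,\rho_n+s_n)$$
is defined on an interval containing a fixed neighbourhood of $0$, and $x_n$ maximizes it. Extend it by $0$ outside that interval. By (4.6) and (4.7), with probability tending to one,
$$0\le M_n(x_n)\le-\tfrac\gamma2x_n^2+Cs_n^2+4A_n\delta(\delta+|x_n|+|s_n|).$$
Solving this quadratic inequality in $|x_n|$ gives
$$x_n=O_{\mathbb P}(\delta+|s_n|). \tag{4.8}$$

*The half-length.* For $z>0$,
$$\mathbb P\big(\max_i|\varepsilon_{ni}|>z\sqrt n\big)\le z^{-2}\,\mathbb E\big[\varepsilon_{n1}^2;|\varepsilon_{n1}|>z\sqrt n\big]\to0,$$
so $J(X_n)=o_{\mathbb P}(n^{-1/2})$. Lemma 4.1 and (4.6)–(4.8) then yield
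$$o_{\mathbb P}(n^{-1/2})=\Delta_{X_n}(\nu_n+x_n,\rho_n+s_n)=2\lambda_ns_n+\Delta_{D_n}(\nu_n,\rho_n)+O_{\mathbb P}(\delta^2+s_n^2).$$
Since $s_n\to0$ in probability and $\delta^2=o(n^{-1/2})$, we obtain from (4.3)
$$\big(2\lambda+o_{\mathbb P}(1)\big)\sqrt n\,s_n=\frac1{\sqrt n}\sum_{i=1}^n\big(\eta-\mathbf 1_{\{a_n<t_i\le b_n\}}\big)\varepsilon_{ni}+o_{\mathbb P}(1).$$
By Lindeberg's theorem, the right side is asymptotically centred Gaussian with variance
$$\sigma^2\big\{2r_0(1-\eta)^2+(1-2r_0)\eta^2\big\}=\sigma^2\big\{\eta^2+2r_0(1-2\eta)\big\}.$$
Thus $\sqrt n\,s_n\xrightarrow{\mathcal D}C_rN$.

*The centre.* We now know that $\theta_n=s_n/\delta\to0$ in probability, so $x_n/\delta$ is tight by (4.8). Put
$$Z_n^c(t)=\delta^{-2}\{D_n(c_n+\delta t)-D_n(c_n)\}.$$
By (4.6), uniformly for $t$ in compact sets,
$$\delta^{-2}M_n(\delta t)=-\gamma t^2+Z_n^b(t+\theta_n)-Z_n^b(\theta_n)-Z_n^a(t-\theta_n)+Z_n^a(-\theta_n)+o_{\mathbb P}(1).$$

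Let $m=n^{2/3}$. By (4.3), up to a uniform $o(1)$, $Z_n^c(t)$ is $\pm m^{-1/2}$ times the sum of the first $m|t|+O(1)$ errors on one side of $c_n$. The sign and the side are those of $t$. For bounded $t$ and large $n$, the four blocks of errors on the two sides of $a_n$ and $b_n$ are disjoint. Donsker's theorem therefore shows that $(Z_n^a,Z_n^b)$ converges in law to $\sigma$ times a pair of independent two-sided Brownian motions.

These limits are continuous, so the shifts by $\theta_n$ are negligible. Hence $\delta^{-2}M_n(\delta t)$ converges in law to $\sigma\sqrt2\,W(t)-\gamma t^2$. By the argmax theorem, $x_n/\delta$ converges in law to the maximizer of this process. By Brownian scaling, that maximizer has the law of $(2\sigma^2/\gamma^2)^{1/3}\tau=C_\mu\tau$. □

### 4.3. Proof of Theorem 2.2

Write $h=h_n$. Apply Lemma 4.2 to the original data at the points $a$ and $b$. Thus, in this subsection and the next, $D_n=F_n-F$. Since $nh^3\to\infty$,
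$$e_n:=A_n\delta/h\to0\quad\text{in probability},\qquad\text{and}\qquad\|D_n\|\le4e_nh .$$

Every subsequence has a further subsequence along which $e_n\to0$ and the two limits in $\mathcal E$ hold almost surely. It suffices to prove convergence of the conditional laws along it, for each outcome where these three limits hold. Fix such an outcome, so that $g_n$ is nonrandom. We check the hypotheses of Lemma 4.3 for
$$\varphi_n=g_n,\qquad\Phi_n=\bar G_n,\qquad\varepsilon_{ni}=\varepsilon_i^*,\qquad X_n=G_n^*.$$

*Bounds on the kernel estimate.* Extend $f$ by $0$, and $F$ by constants, outside $[0,1]$. Then $g_n=f_n+\xi_n$, where
$$f_n(t)=\int f(t-hx)K(x)\,dx,\qquad\xi_n^{(j)}(t)=h^{-1-j}\int D_n(t-hx)K^{(j+1)}(x)\,dx\quad(j=0,1).$$
Since $f$ is bounded and $\|D_n\|=o(h)$,
$$\|\bar G_n-F\|\le2\|G_n-F\|=O(h),\qquad\|g_n\|=O(1),\qquad\|g_n'\|=O(1/h)=o(n^{1/3}). \tag{4.9}$$
So (4.1) holds and $\|\Phi_n-F\|\to0$.

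As $\int K'=\int K''=0$, we may subtract $D_n(c)$ from $D_n(t-hx)$ in the formula for $\xi_n^{(j)}$. For large $n$ we have $\delta\le h$, and (4.2) gives
$$|\xi_n(c+u)|+h|\xi_n'(c+u)|\le Ce_n(h+|u|),\qquad c\in\{a,b\}. \tag{4.10}$$
Also $f_n=f+O(h)$ uniformly near $a$ and $b$. In particular $\lambda_n\to\lambda$.

*The endpoints move by $O(h)$.* Let $u_n=a_n-a$ and $v_n=b_n-b$, both of which tend to $0$. By the bounds just obtained, the two equations (4.4) become
$$\lambda(v_n-u_n)=O(h)+o(|u_n|+|v_n|),$$
$$f'(b)v_n-f'(a)u_n=O(h)+o(|u_n|+|v_n|).$$
The left sides form an invertible linear system, because $\lambda>0$ and $f'(a)\ne f'(b)$. Hence $|u_n|+|v_n|=O(h)$.

*Condition (4.5).* Since $c_n-c=O(h)$, (4.10) gives
$$|\xi_n(c_n+u)-\xi_n(c_n)|\le Ce_n|u|.$$
Indeed, use the bound on $\xi_n'$ when $|u|\le h$, and the bound on $\xi_n$ when $|u|>h$. Near $c$ we have $f_n'(t)=\int f'(t-hx)K(x)\,dx$, so the continuity of $f'$ gives
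$$f_n(c_n+u)-f_n(c_n)=\big(f'(c)+o(1)\big)u\qquad\text{as }(n,u)\to(\infty,0).$$
The last two displays prove (4.5), and Lemma 4.3 completes the proof. □

### 4.4. Proof of Proposition 3.1

Fix a subsequence and an outcome as in Section 4.3. By (4.9), Lemma 4.1 applies to $G_n$. So $x=\mu_{G_n}-\nu_n$ and $s=r_{G_n}-\rho_n$ exist for large $n$, tend to $0$, and satisfy
$$g_n(b_n+x+s)=g_n(a_n+x-s),\qquad\Delta_{G_n}(\nu_n+x,\rho_n+s)=0.$$

By (4.5), the first equation gives $x=(\beta/(2\gamma)+o(1))s$. Since $\Delta_{G_n}=\Delta_{\bar G_n}-\eta G_n(0)$, the second equation and (4.6) then give $(2\lambda+o(1))s=\eta G_n(0)$. Finally, $\|D_n\|=o(h)$ implies
$$G_n(0)=\int_0^1F_n(hz)K(z)\,dz=hf(0)\int_0^1zK(z)\,dz+o(h).$$
Therefore $s/h\to d$ and $x/h\to\beta d/(2\gamma)$. □

## References

[1] J. Bai, Least squares estimation of a shift in linear processes. *J. Time Ser. Anal.* **15** (1994) 453–472.

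[2] C. Durot and K. Thiébot, Bootstrapping the shorth for regression. *ESAIM: PS* **10** (2006) 216–235.

[3] R. Grübel, The length of the shorth. *Ann. Statist.* **16** (1988) 619–628.

[4] J. Hájek and A. Rényi, Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.* **6** (1955) 281–283.

[5] J. Kim and D. Pollard, Cube root asymptotics. *Ann. Statist.* **18** (1990) 191–219.

[6] C. Léger and B. MacGibbon, On the bootstrap in cube root asymptotics. *Canad. J. Statist.* **34** (2006) 29–44.

[7] R.K. Patra, E. Seijo and B. Sen, A consistent bootstrap procedure for the maximum score estimator. arXiv:1105.1976.

[8] Yu.V. Prokhorov, Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.* **1** (1956) 157–214.

[9] P. Radchenko, Mixed-rates asymptotics. *Ann. Statist.* **36** (2008) 287–309.

[10] B. Sen, M. Banerjee and M. Woodroofe, Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* **38** (2010) 1953–1977.

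[11] A.W. van der Vaart and J.A. Wellner, *Weak convergence and empirical processes.* Springer, New York (1996).
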